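# On the Number of Features That Remove Spurious Valleys from Log-Linear Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The tabular softmax parameterization has a benign landscape in every Markov decision process (MDP), but with $S$ states and $A$ actions it uses $S(A-1)$ parameters. We ask how many features a log-linear policy needs for the same guarantee, namely that in every MDP all superlevel sets below the optimal value are nonempty and connected. The answer is exactly $\min\{S(A-1),\,S+3\}$. With $S+3$ explicit features, chosen without knowledge of the rewards or transitions, every suboptimal parameter starts a path along which the value increases strictly to the optimum. Below the threshold, every feature map has a spurious valley in some contextual bandit. For constrained and max-min problems with $m$ rewards, the required number lies between $\min\{S(A-1),S+2m+1\}$ and $S+6m-1$. No result assumes that the features approximate the value functions.

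## 1 Motivation

Policy gradient (PG) methods optimize a non-concave objective, so their analysis starts from its landscape. In the tabular setting, a gradient dominance inequality rules out suboptimal stationary points [Agarwal et al., 2021, Mei et al., 2020]. For log-linear policies, guarantees usually carry an error term measuring how well the features fit the problem. An example is the projection bias in the projected PG methods of Aghaei et al. [n.d.].

Appendix E.2 of that work attempts something more ambitious. It argues that in a bandit with arbitrary features, the gradient vanishes at no fully supported policy other than a best feasible one. This is false. With the single feature $\phi=(-2,-1,0,1,2)$ and rewards $r=(1,-5,8,-5,1)$, the value is

$$\frac{8-10\cosh\theta+2\cosh 2\theta}{1+2\cosh\theta+2\cosh 2\theta}=-\frac{\theta^2}{5}+O(\theta^4).$$

It has a strict local maximum at $0$ and tends to $1$ as $|\theta|\to\infty$. Suboptimal stationary points are in fact unavoidable for non-tabular features. Any nonzero reward orthogonal to the features and to the constants makes the uniform policy stationary.

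However, a stationary point may be a saddle, which can be left without losing value. This suggests a question: *can a few fixed features guarantee that, in every MDP, one never has to go down in order to reach the optimum? If so, how many are needed?* We show that one feature per state and three shared features suffice, however many actions there are, and that this count is optimal.

## 2 Problem Formulation

Let $\mathcal S=\{1,\dots,S\}$ and $\mathcal A=\{1,\dots,A\}$ with $A\ge2$. An MDP has transitions $\mathcal P$, a reward $r\in\mathbb R^{\mathcal S\times\mathcal A}$, a discount factor $\gamma\in[0,1)$ and an initial distribution $\rho$. Let $\Delta$ be the polytope of stationary policies. A policy $\pi$ has state transition matrix $P_\pi$, occupancy measures

$$d^\pi(s)=\sum_{n\ge0}\gamma^n\Pr[s_n=s],\qquad \mu^\pi(s,a)=d^\pi(s)\pi(a|s),$$

and value $J(\pi)=\langle\mu^\pi,r\rangle$. Given $m$ rewards $r_1,\dots,r_m$ with values $J_1,\dots,J_m$, we set $J=\min_iJ_i$. In both cases $J^*=\max_\Delta J$.

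A feature map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ defines the policies $\pi_\theta(a|s)\propto\exp\langle\phi(s,a),\theta\rangle$. We write $\Pi$ for this class and $\overline\Pi$ for its closure.

**Definition 2.1.** A feature map is *$m$-benign* if, for every MDP with $m$ rewards and every $c<J^*$, the set $\{\theta:J(\pi_\theta)>c\}$ is nonempty and connected. The least dimension of an $m$-benign feature map is $N_m(S,A)$.

Adapting the term of Venturi et al. [2019] to maximization, a *spurious valley* is a component of such a set on which $\sup J<J^*$. Benign features have none.

The definition also covers MDPs with $m-1$ constraints. After adding constants to the rewards, it says that $\{\theta:J_i(\pi_\theta)>c_i\text{ for all }i\}$ is connected, and is nonempty whenever some policy in $\Delta$ satisfies these inequalities.

We call elements of $\mathbb R^{\mathcal S\times\mathcal A}$ *tables* and multiply them entrywise. Let $\mathcal V$ be the span of the $d$ features and of all tables that depend only on the state. The *tilt* of $\pi$ by a table $v$ is the policy

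$$\pi[v](a|s)\propto\pi(a|s)e^{v(s,a)}.$$

Tilts by elements of $\mathcal V$ preserve $\Pi$, and hence $\overline\Pi$.

Let $\Delta_m$ be the set of policies with at most $S+m$ positive entries. It is the union of the faces of $\Delta$ of dimension at most $m$. For a deterministic policy $\sigma\in\mathcal A^{\mathcal S}$, we write $\pi(\sigma)=\prod_s\pi(\sigma(s)|s)$.

## 3 Related Work

Table 1: Global guarantees for parameterized policies.

| Work | Parameterization | Parameters | Problems | Result |
|---|---|---|---|---|
| Müller and Montúfar [2022] | tabular | $S(A-1)$ | all MDPs | monotone paths to an optimum |
| Zeng et al. [2023] | tabular or wide network | $\ge S(A-1)$ | ergodic MDPs | connected superlevel sets |
| Mei et al. [2023], Lin et al. [2025] | log-linear | varies | bandits with rewards compatible with the features | global convergence |
| Montúfar et al. [2015] | log-linear | $2S$ | all MDPs | an optimal policy lies in $\overline\Pi$ |
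| This paper | log-linear | $S+3$ (optimal) | all MDPs | connected superlevel sets, strictly increasing paths |
| This paper | log-linear | $S+6m-1$ | all MDPs with $m$ rewards | connected superlevel sets |

The connectedness results in Table 1 that hold for all rewards use at least as many parameters as the tabular class. Mei et al. [2023] and Lin et al. [2025] show that log-linear PG can converge despite a large approximation error, but their features must preserve the order of the given rewards. For unrestricted features, even a bandit can have exponentially many local maxima [Aouali, 2026].

Ay et al. [2013] and Montúfar et al. [2015] proposed small policy classes built from neighborly polytopes. The latter work obtains $\Delta_m\subseteq\overline\Pi$ with $2(S+m)$ features. In polytope theory, Matschke et al. [2011] project a product of $S$ simplices to dimension $S+2m+1$ while preserving its faces of dimension at most $m$. Extending a method of Sanyal [2009], they prove that this dimension is optimal for large simplices.

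Our $S+3$ features are their construction for $m=1$, and the first step of our lower bound is a version of their topological obstruction. Those results determine which policies can be represented. They do not address local maxima elsewhere in $\overline\Pi$, and excluding these is our main contribution.

Three other ideas are borrowed. Müller and Montúfar [2022] express the value as a ratio of determinants, of degree one in each state's action distribution. The link between edges and connected superlevel sets comes from the two-piece property of Banchoff [1971]. The tilts in Lemma 4.5 are those of stochastic localization [Eldan, 2013].

## 4 Main Results

### 4.1 Features

Let $t(s,a)=sA+a$. These numbers are distinct, and different states occupy disjoint intervals. For one reward we use the $S+3$ features

$$\mathbb 1\{s=k\}\,t\quad(k\in\mathcal S),\qquad t^2,\qquad t^3,\qquad t^4. \tag{1}$$

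For $m$ rewards we use the $S+6m-1$ features

$$\mathbb 1\{s=k\}\,t\quad(k\in\mathcal S),\qquad s^it^2\quad(0\le i\le2m),\qquad t^j\quad(3\le j\le4m). \tag{2}$$

In both cases, $\mathcal V$ contains every table that is affine in $t$ within each state.

### 4.2 Landscape Guarantees

We start with two standard facts.

**Lemma 4.1** (Mean map, Chapter 9 in Barndorff-Nielsen [1978]). *Let $X$ be finite and $\tau:X\to\mathbb R^d$. The map $p\mapsto\mathbb E_p\tau$ is a homeomorphism from the closure of the family $\{p_\theta\propto e^{\langle\theta,\tau\rangle}\}$ onto $\operatorname{conv}\tau(X)$. It sends the family itself onto the relative interior.*

Take $X=\mathcal A^{\mathcal S}$ and $\tau(\sigma)=\sum_s\phi(s,\sigma(s))$. The lemma identifies $\overline\Pi$ with a convex polytope and $\Pi$ with its relative interior. In particular, every component of $\{\pi\in\overline\Pi:J(\pi)>c\}$ is open in $\overline\Pi$, and $J=c$ on its boundary.

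**Lemma 4.2** (Occupancy polytope, Section 6.9 in Puterman [1994]). *If $\rho>0$, then $\pi\mapsto\mu^\pi$ is a support-preserving homeomorphism from $\Delta$ onto $K=\{\mu\ge0:F\mu=\rho\}$, where*

$$(F\mu)(s')=\sum_a\mu(s',a)-\gamma\sum_{s,a}\mathcal P(s'|s,a)\mu(s,a).$$

*Its inverse normalizes each row of $\mu$.*

These facts give a criterion, proved in Appendix A.

**Lemma 4.3.** *Suppose that $\Delta_m\subseteq\overline\Pi$. Suppose also that, in every MDP with $m$ rewards and $\rho>0$, every component of every set $\{\pi\in\overline\Pi:J(\pi)>c\}$ meets $\Delta_m$. Then the features are $m$-benign. The $S(A-1)$ tabular features are $m$-benign for every $m$.*

#### 4.2.1 Sufficiency of $S+3$ Features

We first view the MDP as a weighted bandit whose arms are the deterministic policies.

**Lemma 4.4.** *Consider one reward, and let $D(\pi)=\det(I-\gamma P_\pi)$. Then $D(\pi)>0$, and for every $c$,*

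$$D(\pi)\,(J(\pi)-c)=\sum_{\sigma}\pi(\sigma)\,D(\sigma)\,(J(\sigma)-c). \tag{3}$$

*Proof.* The determinant equals $1$ at discount $0$ and does not vanish at any discount in $[0,1)$, so it is positive. Let $r_\pi(s)=\sum_a\pi(a|s)r(s,a)$. Since $J(\pi)=\rho^\top(I-\gamma P_\pi)^{-1}r_\pi$, the left side of (3) equals

$$\det\begin{pmatrix}I-\gamma P_\pi&r_\pi\\-\rho^\top&-c\end{pmatrix}.$$

Row $s$ is the average of $(e_s^\top-\gamma\mathcal P(\cdot|s,a),\ r(s,a))$ over $a\sim\pi(\cdot|s)$. Multilinearity in the first $S$ rows gives (3). □

**Lemma 4.5** (Maximum principle). *Consider one reward and the features (1). Suppose that $J(\pi[v])\le J(\pi)$ for all sufficiently small $v\in\mathcal V$. Then every policy whose support is contained in that of $\pi$ has value $J(\pi)$.*

*Proof.* Let $c=J(\pi)$ and $t_\sigma=(t(s,\sigma(s)))_s\in\mathbb R^S$. For $y\in\mathbb R^S$ and $\beta\in\mathbb R$, define

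$$f(y,\beta)=\sum_\sigma\pi(\sigma)D(\sigma)(J(\sigma)-c)\exp\big(\langle y,t_\sigma\rangle+\beta\|t_\sigma\|_2^2\big). \tag{4}$$

By (3), $f(y,\beta)$ is a positive multiple of $J(\pi[y_st+\beta t^2])-c$. Hence $f(0,0)=0$, and $f\le0$ on a cylinder $\{\|y\|\le\delta\}\times[-\delta,0]$.

Each term of (4) solves the heat equation, so

$$\partial_\beta f=\sum_s\partial_{y_s}^2f.$$

The strong maximum principle [Evans, 2010, Section 2.3.3] says that a smooth solution which attains its maximum over such a cylinder at an interior point of the top face is constant on the cylinder. Thus $f(\cdot,0)$ vanishes on a ball.

The vectors $t_\sigma$ are distinct, so the functions $e^{\langle y,t_\sigma\rangle}$ are linearly independent on this ball. Therefore $J(\sigma)=c$ whenever $\pi(\sigma)>0$. Applying (3) again finishes the proof. □

This proof uses only $S+1$ features. For $\beta<0$, they describe a discretized Gaussian policy with one mean per state and a shared variance. The other two features are needed to pass between deterministic policies.

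**Theorem 4.6.** *The features (1) are $1$-benign. Moreover, in every MDP in which $J$ is not constant on $\Delta$:*

1. *the function $\theta\mapsto J(\pi_\theta)$ has no local maximum, strict or otherwise;*
2. *every $\theta_0$ is the start of a continuous path $(\theta_\lambda)_{0\le\lambda<1}$ along which the value increases strictly and tends to $J^*$.*

*Proof.* We check the hypotheses of Lemma 4.3. For the first, we follow Example 2.7 of Matschke et al. [2011]. An edge of $\Delta$ is specified by a state $s_0$, two of its actions with $t$-values $p<q$, and one action $\sigma(s)$ in each other state. The polynomial $g(x)=(x-p)^2(x-q)^2$ satisfies

$$g''(x)=2(x-p)^2+8(x-p)(x-q)+2(x-q)^2>0\qquad\text{for }x\notin[p,q].$$

It is therefore strictly convex on the interval occupied by any state $s\ne s_0$. Let $h$ equal $g(t)$ in state $s_0$. In each other state, let $h$ equal $g(t)$ minus the tangent line of $g$ at $t(s,\sigma(s))$.

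Then $h\in\mathcal V$ is nonnegative and vanishes exactly on the $S+1$ specified pairs. As $\lambda\to\infty$, the policy with logits $\alpha t-\lambda h$ tends to the point of the edge with odds $e^{\alpha(q-p)}$. Varying $\alpha$ and taking the closure gives $\Delta_1\subseteq\overline\Pi$.

For the second hypothesis, let $C$ be a component of $\{\pi\in\overline\Pi:J(\pi)>c\}$. The maximum of $J$ over $\overline C$ is attained at some $\pi\in C$. Since $C$ is open, Lemma 4.5 applies to $\pi$. Choose $\sigma$ with $\pi(\sigma)>0$. The policies

$$\pi\big[-\lambda\,(t-t(s,\sigma(s)))^2\big],\qquad\lambda\ge0,$$

lie in $\overline\Pi$ and converge to $\sigma$. They and their limit all have value $J(\pi)$. Thus $\sigma\in C$, and the features are $1$-benign.

Every $\pi_\theta$ has full support, so by Lemma 4.5 a local maximum at $\theta$ would make $J$ constant. This proves part 1. Part 2 is proved in Appendix B. □

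#### 4.2.2 A Matching Lower Bound

**Theorem 4.7.** *Let $m\ge1$ and $d<\min\{S(A-1),S+2m+1\}$. Every feature map of dimension $d$ has a spurious valley in some MDP with $m$ rewards, $\gamma=0$ and uniform $\rho$.*

*Proof.* Let $W=\mathcal V^\perp$. Each row $w(s,\cdot)$ of a table $w\in W$ sums to zero. Let $n_s$ be the number of negative entries in that row, and put $\operatorname{ex}(w)=\sum_s\max\{n_s-1,0\}$.

*Step 1: some nonzero $w\in W$ has $\operatorname{ex}(w)\le m$.* Suppose first that $S(A-2)\le2m+1$. Since $d<S(A-1)$, there is a nonzero $w\in W$. Each nonzero row has entries of both signs, so $\operatorname{ex}(w)+\operatorname{ex}(-w)\le S(A-2)$. One of $\pm w$ works.

Otherwise, choose $T\subseteq\mathcal S$ and action sets $\mathcal A_s$ of size at least $3$ such that

$$\sum_{s\in T}(|\mathcal A_s|-2)=2m+1,\qquad |\mathcal A_s|=3\quad(s\notin T).$$

Put $n=S-|T|$. The tables in $W$ supported on these actions form a space $W'$ of dimension at least

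$$\sum_s|\mathcal A_s|-S-d=(S+2m+1-d)+n\ge n+1.$$

From each list $(w(s,a))_{a\in\mathcal A_s}$, delete one largest and one smallest entry. Let $f_0(w)$ be the median of the $2m+1$ entries left in the states of $T$. Let $f_1(w),\dots,f_n(w)$ be the entries left in the other states. These functions are continuous and odd.

By the Borsuk–Ulam theorem, the odd map $(f_j-f_0)_{j=1}^n$ has a zero $w$ on the unit sphere of $W'$. Changing the sign of $w$ if necessary, all $f_j(w)$ are nonnegative. Then at most $m$ of the remaining entries are negative, and their number is $\operatorname{ex}(w)$.

*Step 2: $\Delta_m\not\subseteq\overline\Pi$.* On $\Pi$ we have $\langle w,\log\pi\rangle=0$. By continuity, every $\pi\in\overline\Pi$ satisfies

$$\prod_{w(s,a)>0}\pi(a|s)^{w(s,a)}=\prod_{w(s,a)<0}\pi(a|s)^{-w(s,a)}. \tag{5}$$

Take a policy whose support consists of the negative entries of $w$ and one action from each zero row. It lies in $\Delta_m$. The left side of (5) is zero for this policy and the right side is positive.

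*Step 3: constructing the rewards.* With $\gamma=0$ and uniform $\rho$, every affine function on $\Delta$ is the value of some reward. Let $G$ be a face of $\Delta$ of least dimension $k$ that is not contained in $\overline\Pi$. By Step 2, $k\le m$. Let $\ell(\pi)$ be the sum of $\pi(a|s)$ over the pairs not used in $G$.

If $k=0$, take every $J_i=-\ell$. Then $\sup_\Pi J<0=J^*$, so the whole parameter space is a spurious valley.

If $k\ge1$, the relative boundary of $G$ lies in $\overline\Pi$. Choose $\pi^\circ\in G\setminus\overline\Pi$ and a chord of $G$ through it, with endpoints $\pi^0,\pi^1\in\overline\Pi$. Let $x$ be affine with $x(\pi^0)=0$ and $x(\pi^1)=1$, and put $\lambda=x(\pi^\circ)\in(0,1)$.

Choose affine functions $g_1,\dots,g_{k-1}$ whose common zero set in $G$ is the chord, and set $g_k=-\sum_{i<k}g_i$. Then $\psi=\ell+\max_ig_i$ is nonnegative on $\Delta$ and vanishes exactly on the chord. It is therefore positive on the compact set $\overline\Pi\cap\{x=\lambda\}$. Choose $L>0$ with $L\psi\ge2$ on this set.

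Let $J_i=x-L(\ell+g_i)$, repeating rewards if $k<m$. Then $J=x-L\psi$, so

$$J(\pi^0)=0,\qquad J(\pi^1)=1,\qquad J<-1\ \text{ on }\ \overline\Pi\cap\{x=\lambda\}.$$

Some $\pi_\theta$ near $\pi^0$ has $J>-1/2$ and $x<\lambda$. Its component in $\{J>-1/2\}$ cannot meet $\{x=\lambda\}$. On that component, $J\le x<\lambda<1\le J^*$. □

Combining Theorems 4.6 and 4.7 with the tabular case answers our question.

**Corollary 4.8.** *For all $S\ge1$ and $A\ge2$,*

$$N_1(S,A)=\min\{S(A-1),\ S+3\}.$$

#### 4.2.3 Constraints and Multiple Rewards

With several rewards, an optimal policy may have to randomize, and a direction that helps one reward may hurt another. Lemma 4.5 no longer suffices. Nevertheless, the cost of the extra rewards is additive, and independent of $S$ and $A$.

**Theorem 4.9.** *The features (2) are $m$-benign. Consequently,*

$$\min\{S(A-1),S+2m+1\}\le N_m(S,A)\le\min\{S(A-1),S+6m-1\}.$$

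*The lower bound is exact whenever $m=1$, $S=1$ or $A\le3$.*

The proof is given in Appendix C.

## 5 Conclusion and Future Work

Ruling out suboptimal stationary points for all rewards requires a tabular parameterization. Ruling out spurious valleys requires only $S+3$ features, and $S+O(m)$ features suffice with $m$ rewards. A benign landscape is therefore possible even when the features cannot approximate the advantages.

These results concern the landscape and give no convergence rate for PG, which can still stop at a saddle or follow a different path from ours. It remains open whether a local method can follow the increasing paths efficiently. The exact value of $N_m(S,A)$ for $m\ge2$ is also open in general.

## References

A. Agarwal, S. M. Kakade, J. D. Lee, and G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR*, 2021.

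M. Aghaei, A. de Andrade, Q. Lin, and S. Vaswani. On the convergence rates of log-linear policy gradient methods. Manuscript, n.d.

I. Aouali. On-policy and off-policy learning for large action spaces. arXiv:2607.28408, 2026.

N. Ay, G. Montúfar, and J. Rauh. Selection criteria for neuromanifolds of stochastic dynamics. In *Advances in Cognitive Neurodynamics (III)*, 2013.

T. F. Banchoff. The two-piece property and tight $n$-manifolds-with-boundary in $E^n$. *Transactions of the AMS*, 1971.

O. Barndorff-Nielsen. *Information and Exponential Families in Statistical Theory*. Wiley, 1978.

J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA*, 2013.

L. C. Evans. *Partial Differential Equations*. AMS, second edition, 2010.

M. Q. Lin, J. Mei, M. Aghaei, M. Lu, B. Dai, A. Agarwal, D. Schuurmans, C. Szepesvári, and S. Vaswani. Rethinking the global convergence of softmax policy gradient with linear function approximation: The case of multi-armed bandits. arXiv:2505.03155, 2025.

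B. Matschke, J. Pfeifle, and V. Pilaud. Prodsimplicial-neighborly polytopes. *Discrete & Computational Geometry*, 2011. arXiv:0908.4177.

J. Mei, C. Xiao, C. Szepesvári, and D. Schuurmans. On the global convergence rates of softmax policy gradient methods. In *ICML*, 2020.

J. Mei, B. Dai, A. Agarwal, M. Ghavamzadeh, C. Szepesvári, and D. Schuurmans. Ordering-based conditions for global convergence of policy gradient methods. In *NeurIPS*, 2023.

G. Montúfar, K. Ghazi-Zahedi, and N. Ay. Geometry and determinism of optimal stationary control in partially observable Markov decision processes. arXiv:1503.07206, 2015.

J. Müller and G. Montúfar. The geometry of memoryless stochastic policy optimization in infinite-horizon POMDPs. In *ICLR*, 2022.

M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.

R. Sanyal. Topological obstructions for vertex numbers of Minkowski sums. *Journal of Combinatorial Theory, Series A*, 2009.

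L. Venturi, A. S. Bandeira, and J. Bruna. Spurious valleys in one-hidden-layer neural network optimization landscapes. *JMLR*, 2019.

S. Zeng, T. T. Doan, and J. Romberg. Connected superlevel set in (deep) reinforcement learning and its application to minimax theorems. In *NeurIPS*, 2023.

## A Proof of Lemma 4.3

Assume first that $\rho>0$ and $c<J^*$. Let $O=\{\mu:\langle r_i,\mu\rangle>c\text{ for all }i\}$, and let $K_k$ be the union of the faces of $K$ of dimension at most $k$. The columns of $F$ used by any deterministic policy have rank $S$, so the face of $K$ with support $B$ has dimension $|B|-S$. Thus $K_m$ corresponds to $\Delta_m$.

*Step 1: if a face $G$ of dimension at least $m+1$ meets $O$, then $\partial G\cap O$ is nonempty and connected.* Here $\partial G$ is the relative boundary.

The directions parallel to $G$ on which all $m$ rewards agree form a space of dimension at least $2$. It contains independent vectors $e,e'$ with $\langle r_i,e\rangle=0$ and $\langle r_i,e'\rangle\ge0$ for all $i$.

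Fix $x_0\in O$ in the relative interior of $G$. For a nonzero direction $v$ parallel to $G$, let $\chi(v)$ be the point where the ray from $x_0$ in direction $v$ meets $\partial G$. The map $\chi$ is continuous. The path $\chi(\lambda e+(1-|\lambda|)e')$, $-1\le\lambda\le1$, joins $\chi(-e)$ to $\chi(e)$ within $\partial G\cap O$.

Now let $x\in\partial G\cap O$. A supporting hyperplane at $x$ shows that, for one choice of sign, the ray $x\pm\lambda e$, $\lambda\ge0$, avoids the relative interior of $G$. The point $\chi(x\pm\lambda e-x_0)$ then lies on the segment between $x_0$ and $x\pm\lambda e$, and hence in $O$. As $\lambda$ goes from $0$ to $\infty$, it moves from $x$ to $\chi(\pm e)$. This proves the claim.

*Step 2: $K_m\cap O$ is nonempty and connected.* The set $K\cap O$ is nonempty and convex. Suppose that $K_k\cap O$ is nonempty and connected, where $k\ge m+1$. By Step 1, $K_{k-1}\cap O$ is nonempty.

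Suppose it splits into two disjoint nonempty relatively closed sets. For each $k$-dimensional face $G$ meeting $O$, Step 1 places $\partial G\cap O$ in exactly one of them. Add $G\cap O$ to that one. Distinct $k$-dimensional faces meet only in their boundaries, so this splits $K_k\cap O$, a contradiction. Downward induction on $k$ proves the claim.

*Step 3: passing to parameters.* The set $U=\{\pi\in\overline\Pi:J(\pi)>c\}$ contains the nonempty connected set $\Delta_m\cap\{J>c\}$, and every component of $U$ meets that set. Hence $U$ is nonempty and connected. For tabular features the same holds because $U$ is homeomorphic to $K\cap O$.

By Lemma 4.1, we may view $U$ as a connected, relatively open subset of a polytope, so it is path-connected. A path in $U$ with endpoints in the relative interior can be pushed into the relative interior, keeping its endpoints, by moving it slightly toward a fixed interior point. Thus $U\cap\Pi$ is nonempty and path-connected. The map $\theta\mapsto\pi_\theta$ is a linear projection followed by a homeomorphism onto $\Pi$, so the preimage of $U$ is also nonempty and path-connected.

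*Step 4: arbitrary $\rho$.* For each $\epsilon>0$, a nearby positive initial distribution gives an objective $J'$ with $|J'-J|<\epsilon$ on $\Delta$. Letting $\epsilon\to0$ shows that $\sup_\Pi J=J^*$. Any two parameters with $J>c+2\epsilon$ are joined in $\{J'>c+\epsilon\}\subseteq\{J>c\}$. □

## B Proof of Theorem 4.6, Part 2

The features (1) are integers, so $J$ is a continuous rational function of $x=(e^{\theta_1},\dots,e^{\theta_d})\in(0,\infty)^d$. We use the following facts from Bochnak et al. [1998, Chapters 2 and 9].

- A semialgebraic set has finitely many components, each semialgebraic and path-connected.
- Every point in the closure of a semialgebraic set starts a continuous semialgebraic arc that otherwise lies in the set. Along a short enough initial piece, $J$ is constant or strictly monotone.
- (Hardt triviality.) After removing finitely many points from $\mathbb R$, each remaining interval $I$ admits a homeomorphism $J^{-1}(I)\cong I\times Z$ under which $J$ is the first coordinate.

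Let $x_0$ be the initial point. By part 1, $J(x_0)<J^*$. Choose levels $J(x_0)=c_0<\dots<c_n=J^*$ such that triviality holds on each interval $(c_i,c_{i+1})$.

Suppose the path has reached a point $x_i$ at level $c_i$, where $i<n$. Since $x_i$ is not a local maximum, it lies in the closure of a component $C$ of $J^{-1}((c_i,c_{i+1}))$. We have $C\cong(c_i,c_{i+1})\times Z'$ with $Z'$ path-connected, and some strictly increasing arc enters $C$ from $x_i$. If $i=n-1$, we finish by increasing the first coordinate toward $J^*$.

Otherwise, $C$ is a nonempty proper open subset of the connected set $\{J>c_i\}$, so it has a boundary point $x_{i+1}$ there. Since $C$ is closed in $J^{-1}((c_i,c_{i+1}))$, this point has level $c_{i+1}$. Some strictly increasing arc reaches it from within $C$.

Shorten the two arcs so that the first ends at a lower level than the second begins. Join them by increasing the first coordinate linearly while following a path in $Z'$. This extends the strictly increasing path to $x_{i+1}$. □

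## C Proof of Theorem 4.9

We use only three properties of the features (2).

- **(P1)** $\mathcal V$ contains all tables that are affine in $t$ within each state.
- **(P2)** $\mathcal V$ contains $p(s)t^2$ for every polynomial $p$ of degree at most $2m$.
- **(P3)** If $T\subseteq\mathcal S$, $|T|\le m$, and $q$ is a polynomial of degree at most $2(|T|+m)$, then some $v_q\in\mathcal V$ equals $q(t)$ on $T\times\mathcal A$.

For $R\subseteq\mathcal S$, write $p_R(s)=\prod_{s'\in R}(s-s')^2$. We verify the hypotheses of Lemma 4.3.

### C.1 Representing $\Delta_m$

Let $\pi\in\Delta_m$, and let $T$ be the set of states where it randomizes. Then $|T|\le m$, and its support $B$ within $T\times\mathcal A$ has at most $|T|+m$ pairs. Let $q$ be the least-degree polynomial with $q(t)=\log\pi$ on $B$, and let $h(x)=\prod_{(s,a)\in B}(x-t(s,a))^2$. Choose $\sigma$ with $\pi(\sigma)>0$. The logits

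$$v_q-\lambda v_h-\lambda^2p_T(s)\,(t-t(s,\sigma(s)))^2$$

belong to $\mathcal V$. In the states of $T$, the last term vanishes and the second suppresses the pairs outside $B$. In the other states, the last term dominates and selects $\sigma(s)$. The corresponding policies therefore converge to $\pi$ as $\lambda\to\infty$.

### C.2 Every component meets $\Delta_m$

Let $\rho>0$, and let $C$ be a component of $\{\pi\in\overline\Pi:J(\pi)>c\}$. The function

$$\Psi(\pi)=\sum_{i=1}^m\log(J_i(\pi)-c)+\|\mu^\pi\|_2^2$$

tends to $-\infty$ at the boundary of $C$, so it has a maximizer $\pi\in C$. We show that $\pi\in\Delta_m$.

Write $\mu=\mu^\pi$, and let $T$ be the set of states where $\pi$ randomizes. Let $\mathcal V_T$ consist of the tables that agree with an element of $\mathcal V$ on $T\times\mathcal A$. Tilts of $\pi$ by $\mathcal V_T$ stay in $\overline\Pi$.

Call a table $u$ *neutral* if $F(\mu u)=0$ and $\langle r_i,\mu u\rangle=0$ for all $i$. For a function $\kappa$ of the state,

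$$F(\mu\kappa)=(I-\gamma P_\pi^\top)(d^\pi\kappa),$$

which is an invertible linear function of $\kappa$. Hence each table $v$ has a unique state function $\kappa_v$, linear in $v$, with $F(\mu(v+\kappa_v))=0$.

**Lemma C.1.** *If $u_1,\dots,u_k\in\mathcal V_T$ are neutral and $\sum_ju_j^2\in\mathcal V_T$, then $\mu u_j=0$ for all $j$.*

*Proof.* The function $\Gamma(v)=\Psi(\pi[v])$ is smooth near $0$ on the space of all tables. Let $u=\pm u_j$, with a uniformly random sign and index. Since $\mathbb Eu=0$, the two quantities

$$\mathbb E\,\Gamma\big(\epsilon u-\tfrac{\epsilon^2}{2}\mathbb Eu^2\big)\qquad\text{and}\qquad\mathbb E\,\Gamma\big(\log(1+\epsilon u)\big)$$

have the same expansion

$$\Gamma(0)+\tfrac{\epsilon^2}{2}\,\mathbb E\big[\nabla^2\Gamma(0)(u,u)-\langle\nabla\Gamma(0),u^2\rangle\big]+O(\epsilon^3).$$

For small $\epsilon$, the first is at most $\Gamma(0)$, because its tilts stay in $C$.

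For the second, neutrality gives $\mu(1+\epsilon u)\in K$. By Lemma 4.2, this is the occupancy measure of $\pi[\log(1+\epsilon u)]$, and it leaves every $J_i$ unchanged. The second quantity therefore equals $\Gamma(0)+\epsilon^2\,\mathbb E\|\mu u\|_2^2$. Comparing the two as $\epsilon\to0$ proves the lemma. □

*At most $m$ states randomize.* Suppose $|T|>m$. For $y\in\mathbb R^T$, extended by zero to $\mathcal S$, put $v(s,a)=y_st(s,a)$ and $u_y=v+\kappa_v\in\mathcal V$. The vectors $y$ for which $u_y$ is neutral form a subspace $Y\ne\{0\}$ of codimension at most $m$.

Let $E\subseteq\mathbb R^T$ be the space of restrictions of polynomials of degree at most $2m$. We claim that $E$ meets the compact convex set

$$\operatorname{conv}\{(y_s^2)_{s\in T}:y\in Y,\ \|y\|_2=1\}.$$

Otherwise, strict separation gives $\omega\perp E$ with $\sum_s\omega_sy_s^2<0$ for all nonzero $y\in Y$. No such $y$ is supported on $R=\{s\in T:\omega_s\ge0\}$, so $|R|\le m$. But then $p_R\in E$ and $\sum_s\omega_sp_R(s)<0$, a contradiction.

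Absorbing the convex weights, we obtain nonzero $y^1,\dots,y^k\in Y$ with $\sum_j(y_s^j)^2=p(s)$ on $T$, where $\deg p\le2m$. On $T\times\mathcal A$, the table $\sum_ju_{y^j}^2$ equals $p(s)t^2$ plus a table affine in $t$ within each state. It lies in $\mathcal V_T$ by (P1) and (P2), so Lemma C.1 gives $\mu u_{y^1}=0$.

In a state with $y^1_s\ne0$, however, $u_{y^1}$ vanishes on at most one action, while $\mu$ is positive on at least two. This contradiction shows that $|T|\le m$.

*The support has at most $S+m$ pairs.* For a polynomial $q$ of degree at most $|T|+m$, let $v$ equal $q(t)$ on $T\times\mathcal A$ and zero elsewhere. Require that $\kappa_v$ vanish on $T$ and that $u=v+\kappa_v$ be neutral. These are $|T|+m$ homogeneous linear conditions on $|T|+m+1$ coefficients, so some nonzero $q$ satisfies them.

By (P3), both $u$ and $u^2$ lie in $\mathcal V_T$. Lemma C.1 shows that $q(t)$ vanishes on the support of $\pi$ within $T\times\mathcal A$. This part of the support therefore has at most $|T|+m$ pairs, so $\pi\in\Delta_m$. By Lemma 4.3, the features are $m$-benign.

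### C.3 The bounds and the exact cases

The displayed bounds follow from the above, the tabular case and Theorem 4.7. The case $m=1$ is Corollary 4.8, and for $A=2$ the two bounds coincide.

If $S=1$, the $2m+2$ features $t,t^2,\dots,t^{2m+2}$ satisfy (P1)–(P3).

If $A=3$, every table is quadratic in $t$ within each state. On at most $m$ states, its leading coefficients can be interpolated by a polynomial in $s$ of degree at most $2m$. Hence (P1) and (P2) imply (P3), and the first $S+2m+1$ features in (2) suffice. □
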